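\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\bp}{\mathbf p}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Limits on Forecasting Sequential Certification\\
in Saturated Rare-Event Risk Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
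A study that accrues patients until its threshold decisions are certified may
exhaust its cohort without stopping. We ask how early the stopping time of Foo
and Chang's decision-targeted rule can be forecast, if the forecast must hold
with probability \(1-\beta\) whatever the true risks. We give an asymptotically
exact answer in the saturated logistic model with \(M\to\infty\) equally accrued
profiles, a vanishing ambiguity tolerance, and a bounded risk density that is
continuous and positive at the threshold. Risks and threshold may shrink
together at any rate. Suppose a pilot has \(n\) patients per profile, and its
expected events per profile are large relative to \(\log M\) but subpolynomial
in \(M\). Its forecast horizon is then \(H\sim a^2n\log M/\pi^2\), where \(a\)
is the critical value of the band. If the stopping time falls short of \(H\) by
a fixed factor, the pilot supports a finite protected budget. If it exceeds
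\(H\) by a fixed factor, every protected budget is infinite with limiting
probability at least \(1-\beta\), and no valid certification rule lowers the
critical pilot size. We also determine the smallest possible budget and the
largest possible futility bound, through a Beurling--Selberg extremal problem.
For a fixed risk density bounded away from zero, the results extend to smaller
pilots.
\end{abstract}

\section{Introduction}

When an outcome is rare, knowing when to stop accrual solves only part of the
design problem. A registry must commit resources long before the stop, and it
should learn early if its cohort will be too small. Foo and Chang \cite{foo}
propose to stop at the first look \(T^\dagger\) at which a simultaneous band
resolves, with enough precision, nearly all patients who might be referred. In
their infant-mortality analysis the rule had not stopped after 300{,}000 births
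in any of 27 settings. This raises the question studied here: \emph{how much
data are needed to say how much data certification will need?}

Their paper gives two oracle calculations toward an answer. One is a benchmark
for certifying a single profile whose true margin is known. The other is a
\(\beta\)-protected sample size \(n_0+O(\sqrt{n_0})\) for a precision target
with known information weights. Neither is claimed for \(T^\dagger\). Elsewhere,
planning from a first stage goes back to Stein \cite{stein}, and stopping for
futility is standard in trials \cite{lan}. Recent lower bounds for sequential
certification concern the time to certify and not its prediction
\cite{khosravi,wang}. Closest in purpose is the work of Brennan, Vinayak and
Jamieson \cite{brennan}, who use a small pilot to bound the number of large
effects that a full experiment could find. Closest in technique is the
estimation of a population of \(M\) binomial probabilities from \(n\) trials
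each. There the optimal Wasserstein error has order \(1/n\) for small \(n\) and
\((n\log M)^{-1/2}\) for moderately large \(n\) \cite{tian,vinayak}. A
logarithmic limit to extrapolation is also known for unseen species \cite{osw}.

These results do not determine when \(T^\dagger\) can be forecast. The stopping
time depends on the proportion of risks in a very short interval around the
threshold. A Wasserstein error comparable to the length of that interval is
compatible with its being empty, or with its holding many times its true mass.
In addition, the existence of a finite budget turns out to depend on a constant,
which a rate cannot supply.

We find this constant, and the best forecasts on both sides of it, in the
saturated model with many equally accrued profiles and a small tolerance. Under
Assumptions~\ref{ass:pop} and~\ref{ass:rule}, a pilot effectively reveals an
explicit number \(k\) of moments of the risk distribution, and its forecast
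horizon is \(H=a^2k^2/\pi^2\). When \(H/T^\dagger\to\kappa^2\) for a positive
integer \(\kappa\), the best protected forecast is, to first order,
\[
\Bigl(\frac{\kappa}{\kappa+1}\Bigr)^2T^\dagger
\quad\text{to}\quad
\Bigl(\frac{\kappa}{\kappa-1}\Bigr)^2T^\dagger .
\]
We identify the optimal endpoints for every \(\kappa>0\). For \(\kappa<1\), the
pilot cannot distinguish the true population from one that is impossible to
certify. The lower bounds use the familiar device of moment matching
\cite{cailow,tian}, and the extremal functions come from Selberg, Donoho and
Logan, and Littmann \cite{vaaler,donoho,littmann}. The contribution is to show
that forecasting reduces to their extremal problem with no loss in the constant.

Section~\ref{sec:method} defines the forecasts and states the results.
Section~\ref{sec:eval} evaluates the limits, and Section~\ref{sec:disc}
discusses their scope. Appendix~\ref{app:ext} treats the extremal problem, and
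Appendix~\ref{app:proofs} contains the statistical proofs.

\section{Methodology}\label{sec:method}

\subsection{Model, decision, and stopping rule}

The target population consists of \(M\) equally weighted profiles, each with its
own log-odds. This is logistic regression on one categorical predictor, such as
a site or a fully crossed set of risk factors. Write
\(\bp=(p_1,\dots,p_M)\in(0,1)^M\) for the risks. Profile \(i\) should be referred
if \(p_i\ge\tau\). Each round adds one independent patient from every profile,
and all times are counted in rounds.

After \(t\) rounds, profile \(i\) has \(S_{it}\) events. With
\(\widehat p_{it}=S_{it}/t\), the band of \cite{foo} for the unpenalized fit is
\[
\logit\widehat p_{it}\ \pm\ a\,\{t\widehat p_{it}(1-\widehat p_{it})\}^{-1/2}.
\]
We take it to be the whole line if \(\widehat p_{it}\in\{0,1\}\). For a schedule
\(\calN\) of \(K\) eligible looks, the Bonferroni choice is
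\(a=\Phi^{-1}\{1-\alpha/(2KM)\}\).

Let \(\calU_t\) contain the profiles whose band includes \(\logit\tau\), and let
\(\calC_t^+\) contain those whose band lies above it. Their union is the
referral-relevant set. Let \(P_t^\dagger\) be the \((1-\gamma)\)-quantile of the
risk-interval widths in that set, or zero if it is empty. The decision-targeted
time \(T^\dagger\) is the first \(t\in\calN\) at which \(P_t^\dagger\le d\) and
\begin{equation}\label{eq:stop}
|\calU_t|\le\varepsilon\,(|\calU_t|+|\calC_t^+|).
\end{equation}
If there is no such look, \(T^\dagger=\infty\).

\subsection{Constructing a protected forecast}

The pilot consists of the first \(n\) rounds.

\begin{definition}[Protected forecasts]\label{def:forecast}
Let \(\overline T\) and \(\underline T\) be possibly randomized functions of the
pilot, with values in \([0,\infty]\). We call \(\overline T\) a
\emph{\(\beta\)-protected budget} if
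\(\Prb_{\bp}(T^\dagger\le\overline T)\ge1-\beta\) for every \(\bp\). We call
\(\underline T\) a \emph{\(\beta\)-protected futility bound} if
\(\Prb_{\bp}(T^\dagger\ge\underline T)\ge1-\beta\) for every \(\bp\).
\end{definition}

An infinite budget promises nothing. A futility bound beyond the available
cohort is a reason to abandon or redesign the study.

For a finite signed measure \(\sigma\) on \([0,1]\), put
\[
b_n(j;p)=\binom nj p^j(1-p)^{n-j},\qquad
f_\sigma(j)=\int b_n(j;p)\,\sigma(dp),\qquad j=0,\dots,n.
\]
Write \(f_{\bp}\) when \(\sigma\) is the empirical distribution of \(\bp\). Let
\(\widehat f(j)\) be the proportion of profiles with \(j\) pilot events, and
define
\[
\mathcal P=\{\bp:\|f_{\bp}-\widehat f\|_2\le r\},\qquad
r^2=\frac{2\log M}{\beta M}.
\]
Let \(Q_u(\bp)\) be the smallest \(t\in\calN\cup\{\infty\}\) with
\(\Prb_{\bp}(T^\dagger\le t)\ge u\). The proposed forecasts are
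\begin{equation}\label{eq:forecast}
\overline T^*=\sup_{\bp\in\mathcal P}Q_{1-\beta/2}(\bp),\qquad
\underline T^*=\inf_{\bp\in\mathcal P}Q_{\beta/2}(\bp),
\end{equation}
with values \(\infty\) and \(0\) if \(\mathcal P\) is empty. Optimizing over a
confidence set in this way follows Berger and Boos \cite{berger} and, for
mixtures, Ignatiadis and Wager \cite{iw}. The construction uses no model for the
distribution of the risks.

\subsection{Theoretical properties}

All limits are as \(M\to\infty\). Quantities may depend on \(M\) unless they are
called fixed. We write \(\sinc u=(\sin u)/u\).

\subsubsection{Pilot resolution and the population benchmark}

Define
\begin{equation}\label{eq:k}
\lambda_m=\prod_{i=1}^m\frac{n+1-i}{n+1+i},\qquad
k=\max\{m\le n:\lambda_m\ge1/M\},\qquad
H=\frac{a^2k^2}{\pi^2}.
\end{equation}
Taking logarithms shows that \(k^2\le(n+1)\log M\), and that
\begin{equation}\label{eq:kasy}
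k\sim(n\log M)^{1/2}\quad\text{if }n/\log M\to\infty .
\end{equation}
At the other extreme \(k=n\) if \(4^n\le M\), because
\(1/\lambda_n=\binom{2n+1}n\le4^n\).

Protection is required for every risk vector. We measure the quality of a
forecast at a regular population.

\begin{assumption}[Population and pilot]\label{ass:pop}
Let \(\bar g\) be a fixed bounded density on \((0,1)\), continuous and positive
at a fixed \(\bar\tau\in(0,1/2]\). For some \(\rho\in(0,1]\), the scaled risks
\(p_i/\rho\) are i.i.d.\ with density \(\bar g\), and \(\tau=\rho\bar\tau\). The
pilot satisfies \(n\rho\to\infty\) and \(\log(n\rho)=o(\log M)\). In addition,
one of the following holds.
\begin{enumerate}
\item[(R)] \(n\rho/\log M\to\infty\). Here \(\rho\) may tend to zero at any rate.
\item[(F)] \(\rho=1\) and \(\inf\bar g>0\). Here \(n\) may grow arbitrarily slowly.
\end{enumerate}
\end{assumption}

Let \(G\) be the law of \(p_i\), with density \(g\), and let \(\Prb_G\) be the
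resulting law of the data. Put \(g_0=g(\tau)\), and let \(q=G(p\ge\tau)\), a fixed
positive number. Define
\begin{equation}\label{eq:Tstar}
T_\star=\frac{4a^2\tau(1-\tau)g_0^2}{\varepsilon^2q^2}.
\end{equation}
This is the single-profile benchmark of \cite{foo} at the log-odds margin
\(\varepsilon q/\{2g_0\tau(1-\tau)\}\).

\begin{assumption}[Rule and tolerance]\label{ass:rule}
The levels \(\alpha,\beta,\gamma\in(0,1)\) and \(d>0\) are fixed, \(K\le M\), and
\(a^2\asymp\log M\). For each fixed \(s>0\), the schedule has a look
\(t\sim sH\). The tolerance \(\varepsilon\) is such that
\(H/T_\star\to\kappa^2\) for some \(\kappa\in(0,\infty)\).
\end{assumption}

The Bonferroni value satisfies the condition on \(a\). The last condition forces
\(\varepsilon\to0\), and \(\kappa\) does not depend on \(a\).

\begin{proposition}[First-order stopping time]\label{prop:time}
Under Assumptions~\ref{ass:pop} and~\ref{ass:rule}, \(T^\dagger/T_\star\to1\) in
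\(\Prb_G\)-probability.
\end{proposition}

\subsubsection{Optimal budgets and futility bounds}

Although \(T^\dagger\) is asymptotically deterministic, a protected forecast must
allow for every population that the pilot cannot exclude. Near the threshold,
these populations are described by the following class.

The \emph{spectrum} of \(F\) is the support of
\(\xi\mapsto\int F(y)e^{-2\pi i\xi y}\,dy\). Let \(\calB\) consist of the real
continuous functions with \(F(y)=O\{(1+y^2)^{-1}\}\) whose spectrum is a compact
subset of \((-1,1)\). Let \(\calM\) consist of the positive measures \(\mu\) on
\(\mathbb R\) with \(\int(1+y^2)^{-1}d\mu<\infty\) and
\begin{equation}\label{eq:M}
\int F\,d\mu=\int F(y)\,dy\qquad\text{for every }F\in\calB .
\end{equation}
Thus \(\calM\) contains Lebesgue measure and, by Poisson summation, counting
measure on any translate of \(\mathbb Z\). Set
\[
V_+(\ell)=\sup_{\mu\in\calM}\mu[-\ell/2,\ell/2],\qquad
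V_-(\ell)=\inf_{\mu\in\calM}\mu(-\ell/2,\ell/2),
\]
\[
\ell_-(\kappa)=\inf\{\ell\ge0:V_+(\ell)\ge\kappa\},\qquad
\ell_+(\kappa)=\sup\{\ell>0:V_-(\ell)\le\kappa\}.
\]
Appendix~\ref{app:ext} shows that
\begin{equation}\label{eq:ell}
\max(\kappa-1,0)\le\ell_-(\kappa)\le\lceil\kappa\rceil-1,\qquad
\lfloor\kappa\rfloor+1\le\ell_+(\kappa)\le\kappa+1 .
\end{equation}
In particular \(\ell_-(\kappa)<\kappa<\ell_+(\kappa)\), with
\(\ell_\pm(\kappa)=\kappa\pm1\) at integers, and \(\ell_-(\kappa)>0\) exactly when
\(\kappa>1\). For \(1<\kappa\le2\), the value \(\ell_-(\kappa)\) is the root in
\((0,1]\) of
\begin{equation}\label{eq:root}
\sinc(\pi\ell)=2/\kappa-1 .
\end{equation}

\begin{theorem}[Lower bound for all forecasts]\label{thm:lower}
Under Assumptions~\ref{ass:pop} and~\ref{ass:rule}, all \(\beta\)-protected
budgets and futility bounds satisfy
\begin{align*}
\limsup\Prb_G(\overline T\le H/\ell^2)&\le\beta
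 &&\text{for each fixed }\ell>\ell_-(\kappa),\\
\limsup\Prb_G(\underline T> H/\ell^2)&\le\beta
 &&\text{for each fixed }0<\ell<\ell_+(\kappa).
\end{align*}
If \(\kappa<1\), then moreover \(\limsup\Prb_G(\overline T<\infty)\le\beta\).
\end{theorem}

\begin{theorem}[Attainment]\label{thm:upper}
The forecasts \eqref{eq:forecast} are \(\beta\)-protected for all \(M\ge3\) and
all \(n\). Under Assumptions~\ref{ass:pop} and~\ref{ass:rule},
\begin{align*}
\Prb_G(\overline T^*\le H/\ell^2)&\to1
 &&\text{for each fixed }0<\ell<\ell_-(\kappa),\\
\Prb_G(\underline T^*> H/\ell^2)&\to1
 &&\text{for each fixed }\ell>\ell_+(\kappa).
\end{align*}
\end{theorem}

The optimal forecast therefore runs from \(H/\ell_+(\kappa)^2\) to
\(H/\ell_-(\kappa)^2\). Since \(\ell_+(\kappa)\ge1\), futility cannot be
established beyond \(H\) either. Theorem~\ref{thm:lower} holds at each population
in Assumption~\ref{ass:pop}, even for a forecast designed with that population
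in mind.

\subsubsection{Other certification rules}

One might hope that a better band would be easier to budget. Call a sequential
rule \emph{\(\alpha\)-valid} if it has two properties. At its stopping time \(T\)
it labels each profile refer, do not refer, or ambiguous, subject to
\eqref{eq:stop}. For every \(\bp\), it stops with some wrong decision with
probability at most \(\alpha\). The rule may be randomized and need not use a
band. Protected budgets for \(T\) are defined as in Definition~\ref{def:forecast}.

\begin{theorem}[The critical pilot size does not depend on the rule]\label{thm:any}
Suppose Assumptions~\ref{ass:pop} and~\ref{ass:rule} hold. If \(\kappa<1\), every
\(\beta\)-protected budget for every \(\alpha\)-valid rule satisfies
\[
\limsup\Prb_G(\overline T<\infty)\le\alpha+\beta .
\]
If \(\kappa>1\), some \(\alpha\)-valid rule has a \(\beta\)-protected budget that
is finite with \(\Prb_G\)-probability tending to one.
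\end{theorem}

\section{Evaluation of the limits}\label{sec:eval}

In case (R), equations \eqref{eq:k}--\eqref{eq:Tstar} give
\(\kappa^2=\lim n/n_c\), where the critical pilot size is
\[
n_c=\frac{\pi^2T_\star}{a^2\log M}
   =\frac{4\pi^2\tau(1-\tau)g_0^2}{\varepsilon^2q^2\log M}.
\]
For the Bonferroni band with \(\log K=o(\log M)\), this is asymptotically a
fraction \(\pi^2/(2\log^2M)\) of the eventual cohort. Table~\ref{tab} lists the
optimal forecasts. Even a pilot of four times the critical size must budget for
four times the cohort that will be used. By \eqref{eq:root}, the budget ratio
diverges like \(\pi^2/\{12(\kappa-1)\}\) as \(\kappa\downarrow1\).

\begin{table}[ht]
\centering
\caption{Limiting optimal forecasts in case (R), as multiples of \(T^\dagger\).
The entries follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
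\(n/n_c\) & 1 & 4 & 9 & 25 & 100\\
\midrule
largest futility bound & \(1/4\) & \(4/9\) & \(9/16\) & \(25/36\) & \(100/121\)\\
smallest budget & \(\infty\) & \(4\) & \(9/4\) & \(25/16\) & \(100/81\)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Comparison with the oracle calculations]
To pass from oracle to fitted margins, Theorem~2 of \cite{foo} assumes that the
estimation error is negligible relative to the margin. At the margin in
\eqref{eq:Tstar}, this takes \(n\gg T_\star/a^2\). Forecasting in case (R) is
possible earlier by a factor of order \(\log M\). At \(n_c\), the standard error of
a fitted log-odds is still \(\sqrt{\log M}/\pi\) times that margin. On the other
hand, the oracle budget \(n_0+O(\sqrt{n_0})\) has no counterpart on this scale of
pilots, since protection costs a factor \(\kappa^2/\ell_-(\kappa)^2>1\).
\end{remark}

\begin{remark}[Small pilots]
In case (F) with \(4^n\le M\), the horizon is \(H=a^2n^2/\pi^2\). It grows
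quadratically in the pilot size at first, and linearly once \(n\gg\log M\).
Formula \eqref{eq:k} covers the transition.
\end{remark}

\section{Discussion}\label{sec:disc}

Foo and Chang separate a model that can be estimated from one whose decisions
can be certified. Our results locate a further milestone, at which the cost of
certification can be bounded. Before it, a smooth distribution of risks looks
the same as one concentrated on a fine lattice. A lattice point may sit on the
threshold, which prevents certification, or the threshold may fall between two
points, which hastens it. A smoothness assumption would remove these
alternatives, but the pilot could not check that assumption.

The results concern the saturated model with equal accrual and an unpenalized
fit. They limit any planning method that claims protection for all logistic
designs. They do not give the horizon of the twelve-covariate model in
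\cite{foo}, where the regression restricts the distribution of margins. With
\(d\) fixed and \(\varepsilon\to0\), the width criterion is asymptotically slack,
so only ambiguity is being forecast. We have not treated fixed \(\varepsilon\), or
pilots with \(O(\log M)\) events per profile when \(\rho\to0\). We also make no
claim about finite-sample accuracy of the limits or efficient computation of
\eqref{eq:forecast}.

\appendix
\numberwithin{equation}{section}

\section{The extremal problem}\label{app:ext}

For \(0<s\le1\), write \(\mu_s(B)=s\mu(B/s)\). If \(\mu\in\calM\), then \(\mu_s\)
satisfies \eqref{eq:M} for spectra in the larger interval \((-1/s,1/s)\). Also,
\eqref{eq:M} extends to spectra in \([-1,1]\): apply it to \(F(s\,\cdot)\) and let
\(s\uparrow1\). We use two published results.
\begin{itemize}
\item \emph{Selberg's functions} \cite{vaaler}. For an interval \(I\) of length
\(\ell\), there are continuous \(F_\pm=O\{(1+y^2)^{-1}\}\) with spectra in
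\([-1,1]\) such that \(F_-\le1_I\le F_+\) and \(\int F_\pm=\ell\pm1\).
\item \emph{The Logvinenko--Sereda theorem} \cite{kovrijkine}. Suppose a set \(E\)
meets every interval of some fixed length in measure bounded away from zero. Then
\(\int|F|\le C\int_E|F|\) for all integrable \(F\) with spectrum in \([-1,1]\).
\end{itemize}

\begin{lemma}\label{lem:ext}
Let \(\ell>0\).
\begin{enumerate}
\item[(i)] \(\lfloor\ell\rfloor+1\le V_+(\ell)\le\ell+1\) and
\(\ell-1\le V_-(\ell)\le\lceil\ell\rceil-1\).
\item[(ii)] \(V_+\) is strictly increasing, and \(V_-(s\ell)\le sV_-(\ell)\) for
\(0<s\le1\).
\item[(iii)] \(V_+(\ell)=2/\{1+\sinc(\pi\ell)\}\) if \(\ell\le1\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Selberg's functions give
\begin{equation}\label{eq:selberg}
|I|-1\le\mu(I)\le|I|+1
\end{equation}
for every bounded interval \(I\) and every \(\mu\in\calM\). Counting measure on
\(\mathbb Z-\ell/2\) gives the other two bounds.

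(ii) The second claim follows from \(\mu_s\in\calM\). For the first, note that
\(\calM\) is vaguely compact by \eqref{eq:selberg}, so some \(\mu\) attains
\(V_+(\ell)\). Let \(\ell'>\ell\) and \(I'=[-\ell'/2,\ell'/2]\). Convolve \(\mu\)
with the centered uniform law of length \(\ell'-\ell\). The result lies in
\(\calM\), has a bounded density \(u\), and gives \(I'\) mass at least
\(V_+(\ell)\).

By \eqref{eq:selberg}, the set \(\{u\ge1/4\}\) has measure at least
\(1/(2\sup u)\) in every interval of length two. The Logvinenko--Sereda theorem
therefore applies to \(E=\{u\ge1/4\}\setminus I'\). By the Hahn--Banach theorem,
there is a bounded \(v\), vanishing off \(E\), with \(\int Fv=\int_{I'}F\) for all
\(F\in\calB\). For small \(\theta>0\), the density \(u+\theta(1_{I'}-v)\) is
nonnegative, defines a member of \(\calM\), and has larger mass on \(I'\).

(iii) We use the majorant of \cite{donoho} and a quadrature of the type in
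\cite{littmann}. By (i) we may take \(\ell<1\). The function
\[
\sinc\{\pi(y-\ell/2)\}+\sinc\{\pi(y+\ell/2)\}
=2\int_{-1/2}^{1/2}\cos(\pi\ell\xi)\cos(2\pi y\xi)\,d\xi
\]
is even, decreases on \([0,1/2]\), and equals \(1+\sinc(\pi\ell)\) at \(\ell/2\).
Its square has spectrum in \([-1,1]\) and integral \(2+2\sinc(\pi\ell)\). This
proves the upper bound.

For the lower bound, let \(\psi(y)=\pi y+\arctan(y/b)\), with \(b>0\) chosen so
that \(\psi(\ell/2)=\pi/2\). Then
\[
\Theta(y):=e^{2i\psi(y)}
=e^{2\pi iy}\Bigl(-1+2b\int_0^\infty e^{-bu+iyu}\,du\Bigr)
\]
has only frequencies in \([1,\infty)\). Hence \(\int F\Theta^j=0\) for
\(F\in\calB\) and \(j\ge1\). Integrate \(F\) against the Poisson kernel
\(1+2\operatorname{Re}\sum_{j\ge1}(-z\Theta)^j\), change variables to \(\psi\), and
let \(z\uparrow1\). We obtain
\(\int F=\sum_{\Theta(y)=-1}\pi F(y)/\psi'(y)\). This defines a member of \(\calM\)
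with atoms at \(\pm\ell/2\), where \(\psi'=\pi\{1+\sinc(\pi\ell)\}\).
\end{proof}

Parts (i) and (iii) give \eqref{eq:ell} and \eqref{eq:root}. By part (ii),
\begin{equation}\label{eq:strict}
\begin{aligned}
&V_+(\ell)<\kappa\ \text{ if }\ell<\ell_-(\kappa),
&\qquad&V_+(\ell)>\kappa\ \text{ if }\ell>\ell_-(\kappa),\\
&V_-(\ell)<\kappa\ \text{ if }\ell<\ell_+(\kappa),
&&V_-(\ell)>\kappa\ \text{ if }\ell>\ell_+(\kappa).
\end{aligned}
\end{equation}

\section{Proofs}\label{app:proofs}

Assumptions~\ref{ass:pop} and~\ref{ass:rule} are in force. The positive constants
\(c,C\) do not depend on \(M\). Write \(p=\sin^2(\phi/2)\) with \(\phi\in[0,\pi]\),
and let \(\phi_0\le\pi/2\) correspond to \(\tau\). Define
\[
y=\frac{k(\phi-\phi_0)}{2\pi},\qquad
\Lambda=k\sin\phi_0,\qquad
\Delta=\frac{2\pi\sqrt{\tau(1-\tau)}}{k},\qquad w=g_0\Delta .
\]
Thus \(y\) is a local coordinate, and a unit of \(y\) near zero has length about
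\(\Delta\) and \(G\)-mass about \(w\). Precisely,
\begin{equation}\label{eq:jac}
\frac{dp}{dy}=\Delta\,\frac{\sin\phi}{\sin\phi_0},\qquad
\Bigl|\frac{\sin\phi}{\sin\phi_0}-1\Bigr|\le\frac{2\pi|y|}{\Lambda}.
\end{equation}
The assumptions and the bounds on \(k\) give
\begin{equation}\label{eq:scales}
\Lambda\asymp k\sqrt\rho\to\infty,\qquad
w\asymp\Delta/\rho\asymp1/\Lambda,\qquad w=M^{-o(1)},\qquad
\varepsilon q/w\to\kappa .
\end{equation}
The \emph{local measure} of a law \(G'\) is the image of \(G'/w\) under
\(p\mapsto y\). For \(G\) itself it has density \((g/g_0)\sin\phi/\sin\phi_0\). This
density tends to one pointwise. It is uniformly bounded, because \(g\le Cg_0\) and
\(g\) vanishes above \(\rho\).

\subsection{Moments visible in the pilot}

Norms of polynomials are taken in \(L^2[0,1]\), and \(\|\sigma\|\) denotes total
variation.

\begin{lemma}\label{lem:svd}
Let \(\sigma\) be a finite signed measure on \([0,1]\).
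\begin{enumerate}
\item[(i)] If \(P\) is a polynomial of degree at most \(sk\), where \(s\le1\), then
\(|\int P\,d\sigma|\le\{(n+1)M^s\}^{1/2}\|P\|_2\|f_\sigma\|_2\).
\item[(ii)] If \(\sigma\) annihilates all polynomials of degree at most \(m\), where
\(m\ge k+1\), then \(\|f_\sigma\|_2^2\le M^{-m/(k+1)}\|\sigma\|^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(L_i\) be the orthonormal Legendre polynomials on \([0,1]\), so that
\(\sup L_i^2=2i+1\). The Bernstein--Durrmeyer kernel has the expansion
\cite{derriennic}
\[
(n+1)\sum_{j=0}^nb_n(j;p)b_n(j;u)=\sum_{i=0}^n\lambda_iL_i(p)L_i(u).
\]
Hence \((n+1)\|f_\sigma\|_2^2=\sum_{i\le n}\lambda_i(\int L_i\,d\sigma)^2\). The
sequence \(-\log\lambda_i\) is convex and vanishes at zero. Therefore
\(\lambda_i\ge M^{-i/k}\) for \(i\le k\), and \(\lambda_i\le M^{-i/(k+1)}\) for
\(k<i\le n\). Part (i) follows by expanding \(P\) and applying Cauchy--Schwarz.

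In (ii), \(f_\sigma=0\) if \(m\ge n\). Otherwise, the identity
\((2i+1)\lambda_i=(n-i+1)\lambda_{i-1}-(n-i)\lambda_i\) gives
\(\sum_{i=m+1}^n(2i+1)\lambda_i=(n-m)\lambda_m\), and the claim follows.
\end{proof}

\subsection{Populations compatible with the pilot}

Call a sequence of laws \(G'\) on \((0,1)\) \emph{compatible} if
\(\|f_{G'}-f_G\|_2\le2r\) for all large \(M\).

\begin{lemma}\label{lem:limit}
Let \(G'\) be compatible, with local measure \(\mu'\).
\begin{enumerate}
\item[(i)] Every subsequence of \(\mu'\) has a further subsequence converging
vaguely to a member of \(\calM\).
\item[(ii)] For each fixed \(B\), \(G'\{\min(p,1-p)\le B/k^2\}=o(w)\).
\item[(iii)] Under \(G'\), the law of \(p/\rho\) converges weakly to the law with
density \(\bar g\).
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose \(\deg P\le sk\) for a fixed \(s<1\), and \(\|P\|_2^2=O(\Delta)\). Since
\(n\Delta\le M^{o(1)}\), Lemma~\ref{lem:svd}(i) gives
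\begin{equation}\label{eq:transfer}
\Bigl|\int P\,d(G'-G)\Bigr|\le M^{-(1-s)/2+o(1)}=o(w).
\end{equation}

(i) Let \(F\in\calB\) have spectrum in \([-s,s]\), where \(s<1\), and set
\[
P_F(p)=\sum_{\pm}\sum_{j\in\mathbb Z}
F\Bigl(\frac{k(\pm\phi-\phi_0)}{2\pi}+jk\Bigr).
\]
By Poisson summation, this is an even trigonometric polynomial in \(\phi\) of
degree at most \(sk\). It is therefore a polynomial in \(p\) of degree at most
\(sk\). One term of the sum is \(F(y)\). The other arguments have modulus at least
\(\max\{|y|,\Lambda/(2\pi)\}\), and they lie in two progressions of step
\(k\ge\max(|y|,\Lambda)\). So if \(F=O\{(1+y^2)^{-b}\}\) with \(b\in\{1,2\}\), then
\begin{equation}\label{eq:alias}
|P_F(p)-F(y)|\le C(\Lambda^2+y^2)^{-b}.
\end{equation}
In particular \(|P_F|\le C/(1+y^2)\), and \eqref{eq:jac} gives
\(\|P_F\|_2^2=O(\Delta)\). Dominated convergence under \(G\), followed by
\eqref{eq:transfer}, yields
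\begin{equation}\label{eq:conv}
w^{-1}\int P_F\,dG'\longrightarrow\int F(y)\,dy .
\end{equation}

First take \(F(y)=\sinc^2y+\sinc^2(y-\pi/2)\), which is at least
\((|y|+\pi/2)^{-2}\). Since \(P_F\ge F\), the integrals \(\int(1+y^2)^{-1}d\mu'\)
are bounded. Vague subsequential limits \(\mu\) therefore exist and satisfy the
same bound. If \(F\in\calB\) has \(b=2\), this bound, \eqref{eq:alias} and
\eqref{eq:conv} give \(\int F\,d\mu=\int F\). For general \(F\in\calB\), apply the
result to \(F(y)\sinc^2(\eta y)\) and let \(\eta\downarrow0\).

(ii) Let \(P(p)=[\sin(j\phi/2)/\{j\sin(\phi/2)\}]^4\), where
\(j=\lfloor\theta k\rfloor\) and \(\theta\le1/4\) is fixed. This polynomial has
degree at most \(k/2\), and \(0\le P\le\min\{1,(j^2p)^{-2}\}\). Since
\(k^2\Delta=\pi\Lambda\to\infty\),
\[
\|P\|_2^2\le\int_0^1P\,dp\le2/j^2=o(\Delta).
\]
Thus \(\int P\,dG=o(w)\), and \(\int P\,dG'=o(w)\) by \eqref{eq:transfer}. For small
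\(\theta\) we have \(P\ge1/2\) on \([0,B/k^2]\). The other endpoint is handled by
\(P(1-p)\).

(iii) Let \(S\) be the pilot count of a random profile. By Cauchy--Schwarz,
\[
\tfrac12\|f_{G'}-f_G\|_1=\sum_j\{f_G(j)-f_{G'}(j)\}_+
\le2r(2n\rho+1)^{1/2}+\Prb_G(S>2n\rho)\to0 .
\]
For every \(p\) we also have
\(\E_p\{\sqrt{S/(n\rho)}-\sqrt{p/\rho}\}^2\le1/(n\rho)\to0\). So \(p/\rho\) has the
same weak limit under \(G'\) as under \(G\).
\end{proof}

\subsection{The stopping time under a compatible population}

\begin{lemma}\label{lem:stop}
Let the risks be i.i.d.\ from \(G'\), or fixed with empirical law \(G'\). Suppose
that \(G'\) is compatible and that its local measure \(\mu'\) converges vaguely to
\(\mu\). Fix \(\ell>0\).
\begin{enumerate}
\item[(i)] If \(\mu(-\ell/2,\ell/2)>\kappa\), then \(\Prb(T^\dagger>H/\ell^2)\to1\).
\item[(ii)] If \(\liminf\mu'\{0\}>\kappa\), then \(\Prb(T^\dagger=\infty)\to1\).
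\item[(iii)] If \(\mu[-\ell/2,\ell/2]<\kappa\), then
\(\Prb(T^\dagger\le H/\ell^2)\to1\).
\end{enumerate}
\end{lemma}

\begin{proof}
Call profile \(i\) \emph{sparse} at look \(t\) if \(\min(S_{it},t-S_{it})\le2a^2\).
Consider the proportions of profiles in \(\calU_t\), in \(\calC_t^+\), and in the
sparse set. Profiles are independent and \(K\le M\). By Hoeffding's inequality,
with probability tending to one all these proportions are within
\(M^{-1/3}=o(w)\) of their means at every look. It suffices to study the means.

Put \(h_t=a\{\tau(1-\tau)/t\}^{1/2}\), which equals \(\ell\Delta/2\) at
\(t=H/\ell^2\). Applying \(|\log u|\le|u-1|/\sqrt u\) to the odds ratio gives
\[
|\logit\widehat p-\logit\tau|\,\{\widehat p(1-\widehat p)\}^{1/2}
\le|\widehat p-\tau|\,\{\tau(1-\tau)\}^{-1/2}.
\]
Consequently
\begin{equation}\label{eq:score}
|\widehat p_{it}-\tau|\le h_t\quad\Longrightarrow\quad i\in\calU_t .
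\end{equation}

(i) By \eqref{eq:score} and Chebyshev's inequality, a profile with \(p\le\tau\) is
in \(\calC_t^+\) with probability at most \(a^{-2}\). Lemma~\ref{lem:limit}(iii) and
\eqref{eq:scales} then give, uniformly in \(t\),
\[
\varepsilon\E|\calC_t^+|/M\le\varepsilon\{q+o(1)\}=w\{\kappa+o(1)\}.
\]
Choose \(\ell'<\ell\) with \(\mu(-\ell'/2,\ell'/2)>\kappa\). A profile with
\(|y|<\ell'/2\) has \(p\sim\tau\), and \(|p-\tau|\le\{\ell'/\ell+o(1)\}h_t\) for all
\(t\le H/\ell^2\). At each such look it is ambiguous with probability
\(1-O(a^{-2})\), again by Chebyshev's inequality. Hence
\(\E|\calU_t|/M\ge w\{\mu(-\ell'/2,\ell'/2)-o(1)\}\) uniformly over these looks.
Since \(\varepsilon\to0\), condition \eqref{eq:stop} fails at all of them.

(ii) The same argument, applied to the profiles with \(p=\tau\), covers every look.

(iii) Choose \(\ell<\ell'<\ell''\) with \(\mu[-\ell''/2,\ell''/2]<\kappa\), and a
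look \(t\sim H/\ell'^2\). By Chernoff's bound, a profile with
\(\min(p,1-p)\ge4a^2/t\) is sparse with probability at most \(2e^{-a^2/2}=o(w)\).
Since \(a^2/t\asymp k^{-2}\), Lemma~\ref{lem:limit}(ii) shows that the mean
proportion of sparse profiles is \(o(w)\).

A nonsparse profile has log-odds half-width below one. Over a log-odds distance
of one, \(p(1-p)\) changes by a factor of at most \(e\). Its risk interval
therefore has width at most \(ea/\sqrt t\to0\). If it is also ambiguous, then
\(|\widehat p-\tau|\le e^{3/2}h_t=o(\tau)\). Linearizing the logit improves this to
\(|\widehat p-\tau|\le\{1+o(1)\}h_t\), where \(h_t\sim\ell'\Delta/2\).

Apply Bernstein's inequality at the two risks with \(y=\pm\ell''/2\), and use
stochastic monotonicity of the binomial law beyond them. A profile with
\(|y|>\ell''/2\) has \(\widehat p\) outside the last interval, on its own side of
\(\tau\), except with probability \(e^{-ca^2}=o(w)\). With
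Lemma~\ref{lem:limit}(iii), this gives
\[
\E|\calU_t|/M\le w\{\mu[-\ell''/2,\ell''/2]+o(1)\},\qquad
\E|\calC_t^+|/M\ge q-o(1).
\]
So \eqref{eq:stop} holds at \(t\) with probability tending to one. Sparse profiles
form a vanishing fraction of the referral-relevant set, so \(P_t^\dagger\le d\) as
well.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:time}.}
Apply Lemma~\ref{lem:stop} with \(G'=G\) and \(\mu=\Leb\), taking \(\ell\) on either
side of \(\kappa\). \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Independence gives \(\E_{\bp}\|\widehat f-f_{\bp}\|_2^2\le1/M\). Hence
\(\Prb_{\bp}(\bp\notin\mathcal P)\le\beta/(2\log M)\le\beta/2\). The events
\(T^\dagger>Q_{1-\beta/2}(\bp)\) and \(T^\dagger<Q_{\beta/2}(\bp)\) each have
probability at most \(\beta/2\). This proves protection.

Likewise \(\Prb_G(\|\widehat f-f_G\|_2>r)\to0\). So with probability tending to
one, \(\mathcal P\) is nonempty and contained in
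\(\mathcal P_0=\{\bp:\|f_{\bp}-f_G\|_2\le2r\}\). Fix \(0<\ell<\ell_-(\kappa)\). By
Lemma~\ref{lem:limit}(i), any sequence of vectors from \(\mathcal P_0\) has a
subsequence whose local measures converge to some \(\mu\in\calM\). By
\eqref{eq:strict}, \(\mu[-\ell/2,\ell/2]<\kappa\). Lemma~\ref{lem:stop}(iii)
therefore shows that \(\Prb_{\bp}(T^\dagger\le H/\ell^2)\to1\) uniformly on
\(\mathcal P_0\). For large \(M\), it follows that
\(Q_{1-\beta/2}(\bp)\le H/\ell^2\) throughout \(\mathcal P_0\). The futility bound
is treated in the same way, using Lemma~\ref{lem:stop}(i). \qed

\subsection{Indistinguishable populations}

We now show that every member of \(\calM\) can be planted near the threshold, up to
an arbitrarily small error, without detection by the pilot.

\begin{lemma}\label{lem:plant}
Fix \(\mu\in\calM\) and \(\delta\in(0,1/4)\). Put \(s=1-\delta\) and
\(\mu^\delta=\delta\,\Leb+s\mu_s\). There is a compatible sequence \(G'\) whose local
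measures satisfy \(\mu'\to\mu^\delta\) vaguely and \(\mu'\{0\}\to s^2\mu\{0\}\).
Moreover, the total variation distance between the laws of the pilot under
\(\Prb_G\) and \(\Prb_{G'}\) tends to zero.
\end{lemma}

\begin{proof}
\emph{Step 1: a perturbation with vanishing moments.}
Extend \(\phi(y)=\phi_0+2\pi y/k\) to all real \(y\). For a small fixed \(\eta>0\),
chosen in Step~2, let
\[
Y=\eta\Lambda,\qquad N=\lfloor\delta Y\rfloor,\qquad
\chi(y)=\frac{\sin^2\phi(y)}{\sin^2\phi_0}\,\sinc^{2N}(y/Y).
\]
Then \(\chi\ge0\), and \(\chi\to1\) locally uniformly. Its spectrum has radius at
most \(2/k+N/(\pi Y)\le\delta/3\) for large \(M\). Let \(\sigma\) be the image of the
signed measure
\[
s\,w\,\chi(y)\,(\mu_s-\Leb)(dy)
\]
under \(y\mapsto\sin^2\{\phi(y)/2\}\). It has no mass at \(0\) or \(1\), because
\(\chi\) vanishes at their preimages. Let \(\sigma_0\) be the part arising from
\(|y|\le Y\).

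For \(|y|\ge Y\), \eqref{eq:jac} gives
\[
\chi(y)\le(1+2\pi\eta|y|/Y)^2\min\{\sin1,\,Y/|y|\}^{2N}.
\]
Together with \eqref{eq:selberg} and \(wY=O(1)\), this yields
\begin{equation}\label{eq:tail}
\|\sigma_0\|=O(1),\qquad\|\sigma-\sigma_0\|=O(e^{-cN})=o(w).
\end{equation}
As a function of \(y\), a polynomial in \(p\) of degree at most \((1+\delta/2)k\) is
a trigonometric polynomial with frequencies at most \(1+\delta/2\). Its product
with \(\chi\) has spectrum of radius at most \(1+5\delta/6<1/s\). So \(\sigma\)
annihilates all such polynomials, including constants. By
Lemma~\ref{lem:svd}(ii), for large \(M\),
\begin{equation}\label{eq:small}
\|f_\sigma\|_2^2\le M^{-1-\delta/3}.
\end{equation}

\emph{Step 2: positivity.}
Fix \(\theta>0\) such that \(g\ge g_0/2\) on
\([\tau-3\theta\rho,\tau+3\theta\rho]\). For small \(\eta\), the interval \([-Y,Y]\)
maps one-to-one onto an interval
\(I\subset[\tau-C\eta\rho,\tau+C\eta\rho]\). By \eqref{eq:jac}, the negative part of
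\(\sigma_0\) has density at most \(s(1+2\pi\eta)g_0\) on \(I\). Using continuity of
\(\bar g\) at \(\bar\tau\), choose \(\eta<1\) so that this is at most
\(g-\delta g_0/2\) on \(I\), and so that
\(I\subset[\tau-\theta\rho,\tau+\theta\rho]\).

In case (R), let \(G'\) be \(G+\sigma_0\), normalized to have mass one. Here
\(N\asymp(n\rho\log M)^{1/2}\gg\log M\), so \(\|\sigma-\sigma_0\|\le M^{-2}\)
eventually. The normalizing constant is therefore \(1+O(M^{-2})\).

In case (F), let \(G'=G+\sigma\), which has mass one. The negative part of
\(\sigma-\sigma_0\) has density at \(p\) at most
\[
\frac{g_0}{\sin\phi_0}\sum\min\{\sin1,\,Y/|y|\}^{2N},
\]
where the sum runs over the preimages of \(p\) with \(|y|>Y\). There are at most two
preimages in each period of length \(k\ge Y\), and \(g_0,\phi_0\) are fixed. The
bound thus tends to zero uniformly. Since \(\inf g>0\), the measure \(G'\) is
positive for large \(M\).

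In both cases the stated limits of \(\mu'\) follow from \(\chi\to1\) and
\eqref{eq:tail}.

\emph{Step 3: indistinguishability.}
We show that \(D^2:=\sum_j\{\sqrt{f_{G'}(j)}-\sqrt{f_G(j)}\}^2=o(1/M)\), using
\[
(\sqrt u-\sqrt v)^2\le\min\{(u-v)^2/v,\ |u-v|\}.
\]
In case (F), \(f_G(j)\ge\inf g/(n+1)\) for all \(j\), and \(n=M^{o(1)}\). The claim
follows from \eqref{eq:small}.

In case (R), let \(J=\{j:|j-n\tau|\le2\theta n\rho\}\). For \(j\in J\), the beta
density \((n+1)b_n(j;\cdot)\) has mean \(j/n+o(\rho)\) and variance \(o(\rho^2)\).
Hence \(f_G(j)\ge g_0/\{4(n+1)\}\ge c/(n\rho)\). Apply the first bound on \(J\), and
the second with Chernoff's inequality off \(J\). This gives
\[
D^2\le Cn\rho\,\|f_{\sigma_0}\|_2^2+Ce^{-cn\rho}+O(M^{-2})=o(1/M),
\]
by \eqref{eq:small}, \(\|\sigma-\sigma_0\|\le M^{-2}\), and
\(\log M\ll n\rho=M^{o(1)}\).

The \(M\) pilot counts are sufficient and i.i.d., so the total variation distance
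between the pilot laws is at most \((MD^2)^{1/2}\to0\). Finally,
\(\|f_{G'}-f_G\|_2\le2D\le2r\) eventually, so \(G'\) is compatible.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Protection for every \(\bp\) implies protection under every \(\Prb_{G'}\).

Let \(\ell>\ell_-(\kappa)\). By \eqref{eq:strict}, there are \(\ell_1<\ell\) and
\(\mu\in\calM\) with \(\mu[-\ell_1/2,\ell_1/2]>\kappa\). For small \(\delta\),
\[
\mu^\delta(-\ell/2,\ell/2)\ge s^2\mu[-\ell_1/2,\ell_1/2]>\kappa .
\]
Take \(G'\) from Lemma~\ref{lem:plant}. Lemma~\ref{lem:stop}(i) gives
\(\Prb_{G'}(T^\dagger>H/\ell^2)\to1\), so protection forces
\(\Prb_{G'}(\overline T\le H/\ell^2)\le\beta+o(1)\). This event depends only on the
pilot and independent randomization. The same bound therefore holds under
\(\Prb_G\).

Let \(0<\ell<\ell_+(\kappa)\). There are \(\ell_1>\ell\) and \(\mu\in\calM\) with
\(\mu(-\ell_1/2,\ell_1/2)<\kappa\). For small \(\delta\),
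\[
\mu^\delta[-\ell/2,\ell/2]\le\delta\ell+\mu(-\ell_1/2,\ell_1/2)<\kappa .
\]
Now \(\Prb_{G'}(T^\dagger\le H/\ell^2)\to1\) by Lemma~\ref{lem:stop}(iii), and the
bound on \(\underline T\) follows in the same way.

If \(\kappa<1\), take \(\mu\) to be counting measure on \(\mathbb Z\), and choose
\(\delta\) with \(s^2>\kappa\). Lemma~\ref{lem:stop}(ii) gives
\(\Prb_{G'}(T^\dagger=\infty)\to1\). Hence
\(\Prb_G(\overline T<\infty)\le\beta+o(1)\). \qed

\paragraph{Proof of Theorem~\ref{thm:any}.}
Let \(\kappa<1\). Take \(G'\) from the last paragraph, and fix
\(\kappa'\in(\kappa,s^2)\). With \(\Prb_{G'}\)-probability tending to one, the set
\(Z=\{i:p_i=\tau\}\) has at least \(\kappa'wM\) members, and at most \(\{q+o(1)\}M\)
risks are at least \(\tau\). Fix such a vector \(\bp\).

For \(Z'\subset Z\), consider the labeling that refers \(i\) exactly when
\(p_i\ge\tau\) and \(i\notin Z'\). It is the true labeling once the risks in \(Z'\)
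are lowered by any small \(\zeta>0\). The law of the first \(t\) rounds is continuous
in \(\zeta\). Let \(\zeta\downarrow0\) and then \(t\to\infty\). Under \(\Prb_{\bp}\),
an \(\alpha\)-valid rule thus stops with a decision contradicting this labeling
with probability at most \(\alpha\).

Choose \(Z'\) uniformly at random, independently of the data. Suppose the rule
stops with no contradiction outside \(Z\). Then it refers at most \(\{q+o(1)\}M\)
profiles, so by \eqref{eq:stop} at most \(\{\kappa+o(1)\}wM\) are ambiguous. For
large \(M\), it must therefore decide at least \(m=(\kappa'-\kappa)wM/2\) members of
\(Z\), and \(m\to\infty\). These decisions all agree with the random labeling with
probability at most \(2^{-m}\). Hence
\(\Prb_{\bp}(T<\infty)\le\alpha/(1-2^{-m})\). It follows that
\[
\Prb_{G'}(\overline T<\infty)
\le\Prb_{G'}(T<\infty)+\Prb_{G'}(T>\overline T)\le\alpha+\beta+o(1),
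\]
and Lemma~\ref{lem:plant} transfers this bound to \(\Prb_G\).

For \(\kappa>1\), use the rule \(T^\dagger\) with \(a^2=3\log(M^2/\alpha)\). Choose a
schedule satisfying Assumption~\ref{ass:rule} whose looks all have
\(t\tau(1-\tau)\ge a^2\). This is possible because \(H\tau/a^2\to\infty\). By
\eqref{eq:score}, stochastic monotonicity and Bernstein's inequality, a given
profile receives a wrong decision at a given look with probability at most
\(e^{-3a^2/8}\le\alpha/M^2\). The rule is therefore \(\alpha\)-valid. Changing \(a\)
leaves \(\kappa\) unchanged, and \(\ell_-(\kappa)>0\), so Theorem~\ref{thm:upper}
supplies the finite budget. \qed

\end{document}
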